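\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\title{Species Trees from Quartet Frequencies with Asymptotically
Minimal Error under the Coalescent Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kreidl's quartet neighbor joining estimates an unrooted species tree
consistently from the frequencies of quartet gene trees. We describe a
faster method with the same input, called `quartet insertion', whose
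worst-case error probability is asymptotically the smallest possible.
Let there be $n$ taxa and $N$ genes, let all internal edges have length
at least $f$, and let $\beta$ be the error probability of the plurality
vote on four taxa with internal edge length $f$. Under the multispecies
coalescent, every estimator based on gene tree topologies has worst-case
error probability at least $1-(1-\beta)^{\lfloor n/2\rfloor-1}$. Quartet
insertion attains this bound up to a factor which tends to $1$ as
$Nf^2\to\infty$, uniformly in $n$ and in bounded $f$. For fixed $f$ and
large $n$, this determines the number of genes needed for a given
confidence to within one gene. For small $f$ the leading term is
$\frac43f^{-2}\log n$. We also show that no choice of its perturbation
parameter gives quartet neighbor joining a guarantee in terms of $n$ and
$f$.
\end{abstract}

\tableofcontents

\section{Introduction}

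Because of incomplete lineage sorting, different genes sampled from the
same taxa have different trees. A method which combines gene trees into
a species tree is statistically consistent if its error probability
tends to zero as the number $N$ of genes grows. Many methods have this
property under the multispecies coalescent. To choose among them one has
to know how large the error probability is, and how small it could be,
given the number $n$ of taxa and a lower bound $f$ for the lengths of
the internal edges of the species tree.

The following results are the closest to ours.

(1) Allman, Degnan and Rhodes \cite{ADR} showed that quartet
distributions identify the unrooted species tree. Kreidl \cite{Kreidl}
turned this into the algorithm `quartet neighbor joining' (quartet-NJ),
which takes $O(n^4)$ operations. His main theorem states that it is
consistent in the limit where a perturbation parameter $\epsilon$ tends
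to zero. No rate is given, and the choice of $\epsilon$ is left open.

(2) Other consistent methods include ASTRAL \cite{ASTRAL}, NJst
\cite{LiuYu} and the quartet distance method of Rhodes \cite{Rhodes}.
Shekhar, Roch and Mirarab \cite[Theorems 2.1 and 2.3]{SRM} proved that,
for small $f$, the exact (exponential time) version of ASTRAL has error
probability at most $\delta$ if
\begin{equation}\label{eq:SRM}
 N>\frac{9}{2(1-e^{-f})^2}\,\log\Big(4\binom n4\Big/\delta\Big),
\end{equation}
which is about $18f^{-2}\log n$. They also proved that it fails on some
trees below $\frac15f^{-2}\log n$ genes.

(3) For three taxa, Roch \cite{Roch} computed the exponential rate $I$
at which the error probability of the plurality vote decays; see
\eqref{eq:parameters} below. Chan, Li and Scornavacca \cite{CLS} found
the precise asymptotics for four taxa. They also improved the sample size
bounds, and gave asymptotic error bounds for quartet methods on larger
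trees.

(4) A tree can be built with $O(n\log n)$ queries by inserting one taxon
at a time and locating it by a balanced search. This goes back to Pearl
and Tarsi \cite{PT}; see also Kannan, Lawler and Warnow \cite{KLW}.
Brown and Truszkowski \cite{BT} made the search tolerant to random
quartet errors. Under the coalescent, however, the errors on different
quartets are dependent, since all of them come from the same genes.

(5) If the branch lengths of the gene trees are known exactly, fewer
genes suffice \cite{MR}. Like the methods in (1) and (2), we use
topologies only.

\medskip

To our knowledge, the smallest achievable error probability for $n$ taxa
has not been determined before. We determine it asymptotically, and
attain it with an algorithm called `quartet insertion'. Let $\beta$ be
the error probability of the plurality vote on four taxa with internal
edge length $f$, and put
\[
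 L=1-(1-\beta)^{\lfloor n/2\rfloor-1}.
\]
Our main result, Theorem \ref{thm:main}, says that \emph{every estimator
has worst-case error probability at least $L$, while that of quartet
insertion is at most $(1+e^{-f\sqrt N/3})L$.} The upper bound holds for
all $n$ and all $f\le F$ as soon as $f\sqrt N$ exceeds a constant
depending only on $F$. The algorithm reads the frequencies on
$O(n\log n)$ four-taxon sets and does not need to know $f$.

The exponent $\lfloor n/2\rfloor-1$ is about half the number of internal
edges. The reason is that a short edge is hard to resolve only if the
internal edges next to it are long. Otherwise the quartets around it
carry different information, and averaging them reduces the error by an
exponential factor. Shekhar et al.\ \cite{SRM} observed such an effect
in simulations, and averages of quartet frequencies around an edge are
used as support values in \cite{SM}. Our contribution is a rule which
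exploits the effect in a single pass, so that the hard edges form a
matching, together with a proof that the errors on these edges are no
worse than independent.

Section \ref{sect:model} recalls the model, studies the vote on four
taxa and proves the lower bound. Section \ref{sect:picking} shows how to
pick the branch of a partial tree in which a new taxon belongs. Section
\ref{sect:algorithm} contains the algorithm and the main theorem. In
Section \ref{sect:applications} we compute the required number of genes
and compare quartet insertion with quartet-NJ.

\section{The multispecies coalescent model}\label{sect:model}

\subsection{Overview}

Let $T=\{1,\dots,n\}$, with $n\ge4$, be the set of taxa. A \emph{species
tree} $S$ is a rooted binary tree with leaf set $T$ and positive edge
lengths in coalescent units, together with an infinite ray above the
root. One lineage starts at each leaf and moves upwards, and any two
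lineages at the same point of $S$ merge at rate one. The mergers define
a gene tree. We observe the topologies of $N$ independent gene trees.

We regard $S$ as a metric space with distance $d$, and write $T(z)$ for
the set of taxa below a point $z$. We use two standard properties of the
model.

\begin{itemize}
\item \emph{Restriction.} The lineages of a subset $W\subset T$ follow
the same rules, whatever other lineages are present. In particular, if
$|W\cap T(z)|\le1$, then the gene tree restricted to $W$ is independent
of the history of the process below $z$.
\item \emph{Exchangeability.} Given the history below $z$, the law of
the rest of the process is invariant under permutations of the lineages
present at $z$.
\end{itemize}

Removing the ray and suppressing the root gives the unrooted tree $S^-$.
Let $\cS(n,f)$ be the set of species trees for which all internal edges
of $S^-$ have length at least $f$. The \emph{minimax error} is
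\[
 \cR(n,f,N)=\inf_{\hat S}\ \sup_{S\in\cS(n,f)}P_S(\hat S\ne S^-).
\]
Here trees are compared as unrooted topologies. The infimum is over all
estimators, possibly randomized, which see the $N$ \emph{rooted} gene
tree topologies.

\medskip\noindent
Notation: We fix $F>0$ and assume $0<f\le F$. The letters $c$ and $C$
denote positive constants which depend only on $F$ and may change from
line to line. We put
\[
 s=f\sqrt N,\qquad m=\lfloor n/2\rfloor-1 .
\]

\subsection{Quartet distributions}

The quartet which separates $a,b$ from $a',b'$ is written $(ab,a'b')$,
and $r(ab,a'b')$ is the proportion of gene trees displaying it. The
\emph{internal path} of four taxa is the path of $S^-$ which corresponds
to the middle edge of their true quartet.

\begin{lemma}[Allman, Degnan and Rhodes \cite{ADR}]\label{lem:ADR}
If four taxa have an internal path of length $\ell$, then a gene tree
displays each of the two false quartets on them with probability
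$q(\ell)=\frac13e^{-\ell}$, and the true one with probability
$p(\ell)=1-2q(\ell)$.
\end{lemma}

Write $p=p(f)$, $q=q(f)$, and
\begin{equation}\label{eq:parameters}
 \theta=\tfrac12\log\frac pq,\qquad
 \rho=q+2\sqrt{pq},\qquad I=-\log\rho,\qquad
 \sigma^2=\frac{2\sqrt{pq}}{\rho}.
\end{equation}
Since $p/q=3e^f-2$, we have $f/2\le\theta\le3f/2$. Since
$\rho=1-(\sqrt p-\sqrt q)^2$, the number $\rho$ decreases with $f$, and
$cf^2\le I\le Cf^2$.

Fix four taxa and one false quartet on them. The \emph{margin} $X$ of a
gene tree is $1$ if it displays the true quartet, $-1$ if it displays
the chosen false one, and $0$ otherwise. By Lemma \ref{lem:ADR},
\[
 \EE e^{-\theta X}=e^{-\theta}+q(\ell)\,(1+e^{\theta}-2e^{-\theta}).
\]
For $\ell=f$ this equals $\rho$. As $q(f)-q(2f)\ge cf$ and
$1+e^\theta-2e^{-\theta}\ge\theta$, we obtain
\begin{equation}\label{eq:mgf}
 \EE e^{-\theta X}\le\rho\quad(\ell\ge f),\qquad\qquad
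 \EE e^{-\theta X}\le\rho-cf^2\quad(\ell\ge2f).
\end{equation}

\begin{definition}[Vote]
The \emph{vote} on a four-taxon set is its most frequent quartet. Ties
are broken by a uniformly random ordering of the three quartets, drawn
independently for each set. We write $\beta=\beta(f,N)$ for the
probability that the vote fails when the internal path has length $f$.
\end{definition}

For fixed $f$, the asymptotics of $\beta$ are known; see
\cite{Roch,CLS}. We include a proof because we need uniformity as
$f\to0$.

\begin{lemma}\label{lem:vote}
If the internal path has length $\ell\ge f$, the vote fails with
probability at most $\beta$, and $\beta\le2\rho^N$. As $s\to\infty$,
uniformly in $f\le F$,
\begin{equation}\label{eq:beta}
 \beta=(1+o(1))\,\frac{\coth(\theta/2)}{\sqrt{2\pi\sigma^2N}}\,\rho^N .
\end{equation}
In particular $\rho^N\le Cs\beta$ for large $s$.
\end{lemma}

\begin{proof}
The distribution in Lemma \ref{lem:ADR} arises by taking the true
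quartet with probability $1-e^{-\ell}$ and a uniform quartet otherwise.
Increasing $\ell$ replaces some outcomes by the true quartet, which
cannot spoil a correct vote. So we may assume $\ell=f$.

Fix a false quartet and let $Z$ be the sum of the $N$ margins. This
quartet beats the true one with probability
$b=P(Z<0)+\frac12P(Z=0)$. By \eqref{eq:mgf} we have $b\le\rho^N$, hence
$\beta\le2\rho^N$.

Let $P^*$ be obtained by weighting each gene with $e^{-\theta X}/\rho$.
Under $P^*$ the margin has characteristic function
$1-\sigma^2(1-\cos y)$, and $\sigma^2$ stays in a compact subset of
$(0,1)$. The Fourier proof of the local limit theorem therefore gives,
uniformly in $j\in\mathbb Z$ and $f\le F$,
\begin{equation}\label{eq:llt}
 P^*(Z=j)\le\frac{C}{\sqrt N},\qquad
 P^*(Z=j)=\frac{e^{-j^2/(2\sigma^2N)}+o(1)}{\sqrt{2\pi\sigma^2N}}
 \quad(N\to\infty).
\end{equation}
If $s\to\infty$, then $N\to\infty$ and $1/\theta=o(\sqrt N)$. Hence
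\[
 b=\rho^N\Big(\tfrac12P^*(Z=0)+\sum_{j\ge1}e^{-\theta j}P^*(Z=-j)\Big)
  =(1+o(1))\,\frac{\coth(\theta/2)}{2\sqrt{2\pi\sigma^2N}}\,\rho^N ,
\]
which is of order $\rho^N/s$. Finally, $2b-\beta$ is the probability
that both false quartets beat the true one. In that case the average of
the two margin sums is at most $0$. By Markov's inequality this has
probability at most
\[
 (pe^{-\theta}+2qe^{\theta/2})^N=\big(\rho-q(e^{\theta/2}-1)^2\big)^N
 \le\rho^Ne^{-cs^2}=o(b).\qedhere
\]
\end{proof}

The next lemma says that redrawing a small proportion of the genes
rarely repairs a failed vote.

\begin{lemma}\label{lem:stable}
Let $f\le\ell\le2f$. Consider $N$ independent copies of a pair
$(Y,\tilde Y)$ of random quartets on the same four taxa. Assume that both
have the distribution of Lemma \ref{lem:ADR}, with length $\ell$ and the
same true quartet, and that $P(Y\ne\tilde Y)\le e^{-3s}$. Let $A$ and
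$\tilde A$ be the events that the votes on the two samples fail, ties
being broken by the same ordering. Then
\[
 P(A\setminus\tilde A)\le Ce^{-3s/4}\rho^N .
\]
\end{lemma}

\begin{proof}
Put $\gamma=e^{-3s}$. On $A\setminus\tilde A$, some false quartet beats
the true one in the first sample but not in the second. Fix this quartet,
at the cost of a factor $2$. Let $X,\tilde X$ be the corresponding
margins, $Z,\tilde Z$ their sums, and $\Delta=\tilde Z-Z$. Then
$Z\le0\le\tilde Z$, and the two sums are not both zero. Thus $Z\le0$ and
$\Delta\ge\max(1,|Z|)$.

Let $\theta'$ and $\rho'\le\rho$ be the parameters
\eqref{eq:parameters} for the length $\ell$. Define $P^*$ by weighting
each pair with $e^{-\theta'X}/\rho'$. As $Z\le0$ on our event, its
probability is at most $\rho^NP^*(\Delta\ge\max(1,|Z|))$.

We have $\EE^*(\tilde X-X)^2\le C\gamma$. Moreover $\EE(\tilde X-X)=0$,
so that
\[
 |\EE^*(\tilde X-X)|
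 =\big|\EE\,(\tilde X-X)(e^{-\theta'X}-1)\big|/\rho'\le Cf\gamma .
\]
Hence $\EE^*\Delta^2\le CN\gamma(1+s^2\gamma)\le CN\gamma$. If
$N\le\gamma^{-1/2}$, this gives $P^*(\Delta\ge1)\le C\gamma^{1/2}$.
Otherwise $h=\gamma^{1/4}\sqrt N\ge1$, and the first bound in
\eqref{eq:llt}, used with $2F$ in place of $F$, gives
\[
 P^*(\Delta\ge|Z|)\le P^*(|Z|\le h)+P^*(\Delta\ge h)
 \le\frac{Ch}{\sqrt N}+\frac{CN\gamma}{h^2}\le C\gamma^{1/4}.\qedhere
\]
\end{proof}

\subsection{A lower bound for all estimators}

Shekhar et al.\ \cite{SRM} separate $n/3$ short edges by long ones in
order to make the errors of ASTRAL independent. We use the same device,
but nest the pieces so as to accommodate $m$ short edges.

\begin{lemma}\label{lem:lower}
For all $n\ge4$, $f>0$ and $N\ge1$ we have
$\cR(n,f,N)\ge L=1-(1-\beta)^m$.
\end{lemma}

\begin{proof}
Let $\Lambda\ge f$ and $\alpha\in\{1,2,3\}^m$. Start with the single
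taxon $1$. For $j=1,\dots,m$, take the tree built so far and the taxa
$2j$ and $2j+1$. Join two of these three objects, the pair being selected
by $\alpha_j$. Join the third after an edge of length $f$, and put a
`stem' of length $\Lambda$ above the result. Finally attach the remaining
one or two taxa successively at the top, with a further stem between them
if there are two. Pendant lengths are arbitrary. These trees belong to
$\cS(n,f)$. Their unrooted topologies are distinct, because the quartet
on $\{1,2j,2j+1,n\}$ determines $\alpha_j$.

As $\Lambda\to\infty$, the probability that all lineages entering a stem
merge within it tends to one. In the limit exactly three lineages enter
the $j$-th piece. The pair $\tau_j$ which merges first equals $\alpha_j$
with probability $p$, and is each of the other pairs with probability
$q$. The $\tau_j$ are independent, and the rooted gene tree topology is a
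function of $(\tau_1,\dots,\tau_m)$ which does not depend on $\alpha$.

Give $\alpha$ the uniform prior. In the limit experiment the posterior is
a product, whose $j$-th factor is maximized by the most frequent value of
$\tau_j$. So the largest possible probability of success is
$(1-\beta)^m$. The laws of the data converge in total variation as
$\Lambda\to\infty$, and the worst-case error of an estimator is at least
its average error. The claim follows.
\end{proof}

The pendant lengths can be chosen to make these trees ultrametric, so a
molecular clock does not lower the bound.

\section{A branch picking theorem}\label{sect:picking}

\subsection{Score of a branch and branch picking}

Suppose that an unrooted binary tree $R$ on $\{1,\dots,x-1\}$ is given
and that the taxon $x$ is to be added. Let $v$ be an internal vertex of
$R$ with neighbors $v_1,v_2,v_3$. It divides $R$ into three
\emph{branches}, the $i$-th of which begins with the edge $vv_i$. Let
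$a_i$ be the least taxon in branch $i$. If $v_i$ is a leaf, put
$B_i=\{a_i\}$. Otherwise branch $i$ forks at $v_i$ into two parts, and
$B_i$ consists of the least taxon of each part. Put
$B=B_1\times B_2\times B_3$, so that $|B|\le8$.

\begin{definition}[Branch picking]\label{def:pick}
The \emph{score} of branch $i$ is
\[
 w_i=\frac1{|B|}\sum_{b\in B}r(xb_i,b_jb_k),\qquad\{i,j,k\}=\{1,2,3\}.
\]
If one score exceeds both others by at least $N^{-1/2}$, we pick its
branch. Otherwise we take the vote on $\{x,a_1,a_2,a_3\}$, and pick the
branch $i$ for which it pairs $a_i$ with $x$.
\end{definition}

For the rest of this section fix $S\in\cS(n,f)$. Let $S_x$ be the subtree
of $S^-$ spanned by $1,\dots,x$, with vertices of degree two suppressed.
For $x\ge4$, let $u_x$ be the vertex at which $x$ is attached to
$S_{x-1}$. It is an internal vertex of $S^-$ and lies in the interior of
an edge of $S_{x-1}$.

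A \emph{test} is a pair $(x,v)$, where $4\le x\le n$ and $v$ is an
internal vertex of $S_{x-1}$. The test \emph{errs} if Definition
\ref{def:pick}, applied to $R=S_{x-1}$, picks a branch which does not
contain $u_x$.

\begin{definition}[Critical test]
Put $K=4F+1$. A test $(x,v)$ is \emph{critical} if $d(v,u_x)<2f$ and all
other internal vertices of $S_{x-1}$ have distance greater than $K$ from
$v$.
\end{definition}

This notion is used only in the analysis. To show that the other tests
are much safer, we need to know that nearby quartets disagree on a
positive proportion of the genes.

\begin{lemma}\label{lem:five}
If the internal edges of an unrooted species tree on five taxa have total
length at most $D$, then every unrooted binary gene tree has probability
at least $e^{-3D}/30$, wherever the root lies.
\end{lemma}

\begin{proof}
At most three lineages are present at any point of an internal edge. So
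with probability at least $e^{-3D}$ no merger takes place on these edges.
Condition on this event. If the root lies on the pendant edge of a taxon
$y$, then the other four lineages meet at one point before any merger. If
it lies on an internal edge, all five do, and we choose $y$ arbitrarily.

A given unrooted tree on five taxa has a cherry not containing $y$. By
exchangeability, this pair merges first with probability at least $1/10$.
Three of the four remaining lineages are then at the same point, so the
four form each quartet with probability $1/3$. The cherry and this
quartet determine the tree.
\end{proof}

\begin{theorem}[Branch picking]\label{thm:picking}
\begin{enumerate}
\item[(i)] In any test, the probability that a wrong branch is picked on
the basis of the scores is at most $2e^{-s/2}\rho^N$. The test errs with
probability at most $4\rho^N$.
\item[(ii)] A test which is not critical errs with probability at most
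$2e^{3s/2-cs^2}\rho^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Number the branches so that $u=u_x$ lies in branch $1$, and fix
$j\in\{2,3\}$. For $b\in B$, the true quartet on $\{x,b_1,b_2,b_3\}$ is
$(xb_1,b_2b_3)$. Let $X_b$ be its margin against the quartet which pairs
$x$ with $b_j$, and let $\bar X$ be the mean of the $X_b$. Then
$N(w_1-w_j)$ is a sum of $N$ independent copies of $\bar X$. By convexity
and \eqref{eq:mgf},
\begin{equation}\label{eq:jensen}
 \EE e^{-\theta\bar X}\le\frac1{|B|}\sum_{b\in B}\EE e^{-\theta X_b}
 \le\rho .
\end{equation}
Therefore
$P(w_1-w_j\le-N^{-1/2})\le e^{-\theta\sqrt N}\rho^N\le e^{-s/2}\rho^N$.
Summing over $j$ gives the first part of (i), and Lemma \ref{lem:vote}
gives the second.

For (ii) it suffices to prove that
\begin{equation}\label{eq:gain}
 \EE e^{-\theta\bar X}\le\rho-cf^2 .
\end{equation}
Indeed, the test can err only if $w_1-w_j<N^{-1/2}$ for some $j$. By
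\eqref{eq:gain} this has probability at most
$2e^{\theta\sqrt N}(\rho-cf^2)^N\le2e^{3s/2-cs^2}\rho^N$.

First suppose that $d(v,u)\ge2f$. The internal path of
$\{x,b_1,b_2,b_3\}$ runs from $v$ to the vertex at which the paths from
$v$ to $x$ and to $b_1$ separate. If $u$ lies on the edge $vv_1$ of
$S_{x-1}$, this vertex is $u$. Otherwise $u$ lies in one of the two parts
beyond $v_1$, and we choose $b_1$ in that part. The paths then separate
strictly beyond the internal vertex $v_1$, so the internal path contains
at least two internal edges of $S^-$. In both cases some $b\in B$ has an
internal path of length at least $2f$. Now \eqref{eq:gain} follows from
\eqref{eq:mgf} and the first inequality in \eqref{eq:jensen}.

Second, suppose that $d(v,u)<2f$. Then $vu$ is a single edge of $S^-$.
As the test is not critical, some $v_i$ is internal and satisfies
$d(v,v_i)\le K$. Choose $b,b'\in B$ which differ exactly in the $i$-th
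entry. Together with $x$ they involve five taxa. These span a tree with
internal vertices $u,v,v_i$, whose internal edges have total length at
most $K+2F$.

Some gene tree on these five taxa displays the true quartet for $b$ and a
false one for $b'$. To get one, take the true quartet for $b$ and attach
$b_i'$ as a sister of one of the two taxa on the side opposite to $b_i$.
By Lemma \ref{lem:five}, it follows that $P(X_b=1,\ X_{b'}\le0)\ge c$.
Convexity, applied after replacing both $X_b$ and $X_{b'}$ by their mean,
gives
\[
 e^{-\theta\bar X}\le\frac1{|B|}\sum_{b''\in B}e^{-\theta X_{b''}}
 -\frac1{|B|}\big(e^{-\theta X_b/2}-e^{-\theta X_{b'}/2}\big)^2 .
\]
Taking expectations yields
$\EE e^{-\theta\bar X}\le\rho-c(1-e^{-\theta/2})^2$, which implies
\eqref{eq:gain}.
\end{proof}

\subsection{Critical edges}

If $(x,v)$ is critical, then $E=vu_x$ is an internal edge of $S^-$, of
length in $[f,2f)$. We call it a \emph{critical edge}, and write $M$ for
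the set of critical edges. Edges are understood to contain their
endpoints. Deleting $E$ from $S^-$ leaves four components. Let $Q_E$
consist of the least taxon of each component; its internal path is $E$.

\begin{lemma}\label{lem:matching}
The vote of a critical test with edge $E$ is taken on $Q_E$. The edges of
two different critical tests have distance greater than $1$. In
particular $|M|\le m$.
\end{lemma}

\begin{proof}
One of the four components contains $x$ and no smaller taxon. In the
other three, the taxa smaller than $x$ are exactly those of the three
branches at $v$. Hence $Q_E=\{x,a_1,a_2,a_3\}$.

Let $(x,v)\ne(x',v')$ be critical tests with edges $E,E'$, where
$x\le x'$. If $x<x'$, both endpoints of $E$ are internal vertices of
$S_{x'-1}$, and one of them differs from $v'$. If $x=x'$, then $v$ is an
internal vertex of $S_{x'-1}$ different from $v'$. In either case an
endpoint of $E$ has distance greater than $K$ from $v'$. Both edges are
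shorter than $2F$, so their distance exceeds $K-4F=1$. Finally, $S^-$ has
$n-2$ internal vertices, and hence at most $m$ disjoint internal edges.
\end{proof}

\subsection{Joint success of the critical votes}

Let $A_E$ be the event that the vote on $Q_E$ fails. These events need
not be independent. We show that, up to a small error, all of them are
avoided at least as often as independent events of probability $\beta$
would be. As in the Chen--Stein method \cite{AGG}, each event is compared
with the others after a few exceptional ones have been discarded.

\begin{lemma}\label{lem:joint}
The probability that some $A_E$ with $E\in M$ occurs is at most
\[
 1-(1-\beta)^m+Cm\,e^{-3s/4}\rho^N .
\]
\end{lemma}

\begin{proof}
For a point $y$ of the rooted tree $S$ put $\mu(y)=\min T(y)$, and let
$t_E$ be the highest point of $E$. Order $M$ by increasing $\mu(t_E)$.
Edges with the same value have their highest points on the ancestral line
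of one taxon, and we order them from top to bottom. If an edge contains
the root, it comes first. Put $\eta=Ce^{-3s/4}\rho^N$, with the constant
of Lemma \ref{lem:stable}.

\medskip\noindent
\emph{Claim.} For each $E\in M$ there is a set $\cN(E)$ of earlier edges
such that
\begin{equation}\label{eq:count}
 \sum_{E\in M}|\cN(E)|\le(5s+4)|M|,
\end{equation}
and such that the event $H_E$ that the votes succeed on all earlier edges
outside $\cN(E)$ satisfies
\begin{equation}\label{eq:decouple}
 P(A_E\cap H_E)\le\beta P(H_E)+\eta .
\end{equation}

Assume the claim, and let $\pi_j$ be the probability that the first $j$
votes succeed. If $E$ is the $j$-th edge, then
$P(H_E)\le\pi_{j-1}+|\cN(E)|\beta$. Therefore
\[
 \pi_j\ge\pi_{j-1}-P(A_E\cap H_E)
 \ge(1-\beta)\pi_{j-1}-|\cN(E)|\beta^2-\eta .
\]
By induction, $\pi_{|M|}\ge(1-\beta)^{|M|}-|M|\big((5s+4)\beta^2+\eta\big)$.
The lemma follows, since $|M|\le m$ and $\beta^2\le4e^{-cs^2}\rho^N$.

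\medskip\noindent
\emph{Proof of the claim.} For the first edge take $\cN(E)=\emptyset$.
For any other edge $E$, the point $t=t_E$ is a vertex different from the
root, and exactly three taxa of $Q_E$ lie below it. Put $a=\mu(t)$, and
let $z$ be the point at distance $s$ above $t$, possibly on the infinite
ray. We use the following observation.

\begin{itemize}
\item[$(*)$] Let $y$ be a point of the segment $[t,z]$ with $\mu(y)=a$.
If an earlier edge $E'$ does not meet $[t,y]$, then
$Q_{E'}\cap T(y)\subset\{a\}$.
\end{itemize}

To see this, suppose that $E'$ meets the subtree below $y$. As it avoids
$y$, it lies entirely in that subtree, so $\mu(t_{E'})\ge a$. Since $E'$
is earlier than $E$, equality holds and $t_{E'}\in[t,y]$, a
contradiction. So the subtree below $y$ lies in one of the four
components which define $Q_{E'}$. If the least taxon of this component
belongs to $T(y)$, it is $a$. This proves $(*)$.

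In each of the two cases below, $W$ denotes the union of the sets
$Q_{E'}$ over the earlier edges $E'\notin\cN(E)$. The event $H_E$ depends
only on the gene trees restricted to $W$, and on tie-breaking orderings
other than that of $Q_E$. For a single gene, $Y$ denotes its quartet on
$Q_E$.

\smallskip
\emph{Case 1: $\mu(z)=a$.} Let $\cN(E)$ consist of the earlier edges
which meet $[t,z]$. By Lemma \ref{lem:matching} there are at most $s$ of
them. By $(*)$ with $y=z$ we have $|W\cap T(z)|\le1$.

If two lineages of $Q_E$ merge below $z$, then $Y$ is determined by the
history below $z$, and we put $\tilde Y=Y$. Otherwise we let $\tilde Y$
be a new, independent, uniform quartet. The second alternative has
probability at most $e^{-3s}$, because three lineages would have to
travel together from $t$ to $z$ without merging. When it occurs, $Y$ is
conditionally uniform as well, by exchangeability of these three
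lineages. Thus $\tilde Y$ has the same law as $Y$, and
$P(Y\ne\tilde Y)\le e^{-3s}$.

By the restriction property, $\tilde Y$ is independent of the gene tree
on $W$. Carry out this construction for each gene, and let $\tilde A$ be
the event that the vote on the $\tilde Y$ fails, with the tie-breaking
ordering of $Q_E$. Then $\tilde A$ is independent of $H_E$, and Lemmas
\ref{lem:vote} and \ref{lem:stable} give
\[
 P(A_E\cap H_E)\le P(\tilde A)P(H_E)+P(A_E\setminus\tilde A)
 \le\beta P(H_E)+\eta .
\]

\smallskip
\emph{Case 2: $\mu(z)<a$.} Let $\cN(E)$ consist of the earlier edges $E'$
with $a\in Q_{E'}$. No earlier edge contains $t$, so $(*)$ with $y=t$
gives $W\cap T(t)=\emptyset$. In particular, the gene tree on $W$ is
independent of the history below $t$.

Condition on this history. If two lineages of $Q_E$ have merged, then $Y$
is determined. Otherwise three distinct lineages of $Q_E$ are present at
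$t$. Permuting them preserves the conditional law of the process, does
not change the gene tree on $W$, and permutes the three quartets
transitively. So $Y$ is uniform, even conditionally on the gene tree on
$W$. It follows that $Y$ is independent of the gene tree on $W$. Hence
$A_E$ is independent of $H_E$, and \eqref{eq:decouple} holds.

\smallskip
It remains to prove \eqref{eq:count}. The edges in Case 1 contribute at
most $s|M|$. For a taxon $a>1$, let $y_a$ be its lowest ancestor with
$\mu(y_a)<a$. If $E$ is in Case 2 and $\mu(t_E)=a$, then $t_E$ lies on
the ancestral line of $a$, at distance at most $s$ below $y_a$. By Lemma
\ref{lem:matching} there are at most $s+1$ such edges $E$. Since
$|Q_{E'}|=4$, each $E'$ belongs to $\cN(E)$ for at most $4(s+1)$ edges
$E$ in Case 2. This gives \eqref{eq:count}.
\end{proof}

\section{The quartet insertion algorithm}\label{sect:algorithm}

\subsection{Inserting one taxon at a time}

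We combine branch picking with the balanced search of \cite{PT,KLW}.

\begin{algorithm}[Quartet insertion]\label{alg:insertion}
\textbf{Input}: The taxa $1,\dots,n$, the number $N$ of genes, and the
quartet frequencies $r$.

\textbf{Output}: An unrooted binary tree $\hat S$ on the taxa.

\textbf{Step 0.} Let $R$ be the tree on $\{1,2,3\}$, and put $x=4$.

\textbf{Step 1.} Let $\cU$ be the set of all edges of $R$.

\textbf{Step 2.} If $\cU$ has only one edge, go to step 3. Otherwise
consider the vertices of degree three in the subtree formed by $\cU$.
Choose one of them, $v$, such that each branch at $v$ contains at most
half of them. Pick a branch of $R$ at $v$ by Definition \ref{def:pick},
keep in $\cU$ only the edges in that branch, and repeat step 2.

\textbf{Step 3.} Subdivide the remaining edge and attach $x$ to the new
vertex. If $x=n$, return $R$. Otherwise increase $x$ by one and go to
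step 1. \qed
\end{algorithm}

The edges in $\cU$ always form a tree whose vertices have degree one or
three. For $v$ one can take a centroid of the tree formed by the vertices
of degree three. If there are two centroids, we choose by a fixed rule
which does not involve the data.

A tree on $x-1$ taxa has $x-3$ internal vertices, so the insertion of $x$
takes at most $1+\log_2(x-3)$ picks. By the inequality of arithmetic and
geometric means, the total number of picks is at most
\begin{equation}\label{eq:picks}
 \sum_{j=1}^{n-3}\log_2(2j)\le(n-3)\log_2(n-2)\le n\log_2n .
\end{equation}

\subsection{Optimality of quartet insertion}

\begin{theorem}[Minimax optimality of quartet insertion]\label{thm:main}
Let $\hat S$ be the output of Algorithm \ref{alg:insertion}.
\begin{enumerate}
\item[(a)] For all $n\ge4$, $f>0$, $N\ge1$ and $S\in\cS(n,f)$,
\[
 P_S(\hat S\ne S^-)\le4n\log_2(n)\,e^{-NI}.
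\]
In particular, quartet insertion is statistically consistent.
\item[(b)] For every $F>0$ there is an $s_0$ such that, whenever $n\ge4$,
$0<f\le F$ and $f\sqrt N\ge s_0$,
\[
 L\le\cR(n,f,N)\le\sup_{S\in\cS(n,f)}P_S(\hat S\ne S^-)
 \le\big(1+e^{-f\sqrt N/3}\big)L,
\]
where $L=1-(1-\beta(f,N))^{\lfloor n/2\rfloor-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $S$, and consider the run in which every pick is correct. It returns
$S^-$. The tests which it performs form a list which depends only on $S$,
and which has at most $n\log_2n$ entries by \eqref{eq:picks}. The actual
run coincides with this one until a test on the list errs. So
$\hat S\ne S^-$ is possible only if some test on the list errs. Part (a)
now follows from Theorem \ref{thm:picking}(i), which does not involve
$F$.

The first inequality in (b) is Lemma \ref{lem:lower}, and the second
holds by definition. We prove the third, assuming that $s$ is large. If
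$m\beta>s$, then $L\ge1-e^{-s}$. Hence $(1+e^{-s/3})L\ge1$, and there is
nothing to prove.

Assume therefore that $m\beta\le s$. As $n\le5m$, Lemma \ref{lem:vote}
gives $n\le Cs^2\rho^{-N}$, and so $\log n\le Cs^2$. If a test on the
list errs, then one of three things happens: a critical vote fails, or
the scores pick a wrong branch in one of the at most $m$ critical tests,
or a test which is not critical errs. By Lemma \ref{lem:joint} and
Theorem \ref{thm:picking},
\begin{align*}
 P_S(\hat S\ne S^-)
 &\le L+Cme^{-3s/4}\rho^N+2me^{-s/2}\rho^N
      +2n\log_2(n)\,e^{3s/2-cs^2}\rho^N\\
 &\le L+Ce^{-s/2}m\rho^N .
\end{align*}
We have $\rho^N\le Cs\beta$, and
\[
 L\ge1-e^{-m\beta}\ge\frac{m\beta}{1+m\beta}\ge\frac{m\beta}{1+s}.
\]
So the last term is at most $Cs(1+s)e^{-s/2}L$. This is smaller than
$e^{-s/3}L$ once $s$ exceeds a constant depending only on $F$.
\end{proof}

\begin{remark}
Our proof gives a large value of $s_0$, which we have not tried to
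optimize. Part (a) has no hidden constants. For $n=1000$, $f=0.1$ and
error probability $0.05$, it shows that $2080$ genes suffice, whereas
\eqref{eq:SRM} asks for more than $14000$. As in \cite{SRM}, these
statements concern gene trees which are known without error.
\end{remark}

\subsection{Computational complexity}

By \eqref{eq:picks}, the algorithm reads the frequencies on at most
$8n\log_2n$ four-taxon sets. For each insertion, the least taxa in all
branches of $R$ can be found in $O(n)$ operations. So can the successive
centroids, since the number of degree three vertices is halved at each
pick. This gives $O(n^2)$ operations in total, compared with $O(n^4)$ for
quartet-NJ.

If the input consists of gene trees, only the required frequencies need
to be computed. After linear preprocessing, lowest common ancestors can
be found in constant time \cite{HT}, and hence so can the quartet which a
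gene tree displays on four given taxa. The whole algorithm then takes
$O(n^2+Nn\log n)$ operations.

\section{Applications}\label{sect:applications}

\subsection{The required number of genes}

For $0<\delta<1$, let $N^*(n,f,\delta)$ be the least $N$ with
$\cR(n,f,N)\le\delta$. Put
\[
 \kappa=\log\Big(\coth(\theta/2)\sqrt{I/(8\pi\sigma^2)}\Big),
\]
which is a bounded function of $f\in(0,F]$.

\begin{corollary}\label{cor:genes}
Let $n\to\infty$, with $f\le F$ allowed to depend on $n$, and define
$\xi$ by
\[
 NI=\log n-\tfrac12\log\log n+\kappa+\xi .
\]
If $\xi$ stays bounded, then both the minimax error and the worst-case
error of quartet insertion are $1-\exp(-e^{-\xi})+o(1)$. Consequently,
for fixed $\delta$,
\[
 N^*(n,f,\delta)=\left\lceil\frac1I\Big(\log n-\frac12\log\log n+\kappa
 -\log\log\frac1{1-\delta}+o(1)\Big)\right\rceil,
\]
and quartet insertion has worst-case error at most $\delta$ with a number
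of genes of this form.
\end{corollary}

\begin{proof}
We have $NI\sim\log n$, so $s\to\infty$ and $\beta\to0$. By
\eqref{eq:beta},
\[
 m\beta\sim\frac n2\coth(\theta/2)\sqrt{\frac{I}{2\pi\sigma^2\log n}}\;
 e^{-NI}=e^{-\xi}.
\]
The first assertion follows from Theorem \ref{thm:main}(b). The function
$1-\exp(-e^{-\xi})$ is strictly decreasing, and takes the value $\delta$
at $\xi=-\log\log\frac1{1-\delta}$. One additional gene changes $\xi$ by
the bounded amount $I$. Finally $\cR$ is nonincreasing in $N$, since an
estimator may ignore genes. This gives the remaining assertions.
\end{proof}

For fixed $f$ and large $n$, the formula leaves at most two consecutive
values for $N^*$. As $f\to0$ we have $I\sim\frac34f^2$ and
$\kappa\to-\frac12\log4\pi$. So if $n\to\infty$ and $f\to0$, at any
relative speed, then
\[
 N^*(n,f,\delta)\sim\frac{4}{3}\,\frac{\log n}{f^2}.
\]

\subsection{Comparison with quartet neighbor joining}

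Finally we show that it was necessary to change the algorithm.
Quartet-NJ \cite{Kreidl} with parameter $\epsilon>0$ begins by making a
cherry out of a pair $i,j$ of maximal depth. Up to an increasing affine
transformation, the depth is
\[
 \sum_{\{k,l\}\subset T\setminus\{i,j\}}\varphi\big(r(ij,kl)\big),
 \qquad\varphi(r)=-\log(1+\epsilon-r).
\]

\begin{theorem}\label{thm:NJ}
Let $0<f\le1/200$. There are species trees $S^{(N)}\in\cS(14,f)$ with the
following property. For $N$ genes sampled from $S^{(N)}$, the probability
that quartet-NJ returns a wrong tree simultaneously for all $\epsilon>0$
tends to one as $N\to\infty$.
\end{theorem}

\begin{proof}
Let $U_1,U_2$ be rooted binary trees with six leaves each, whose four
internal edges have length $f$. Take a central edge of length $f$. To one
end attach a taxon $i$ and, by a stem of length $N$, the tree $U_1$. To
the other end attach a taxon $j$ and, by a stem of length $N$, the tree
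$U_2$. Put the root on the central edge. All cherries lie in $U_1$ or
$U_2$.

If the internal path of four taxa contains a stem, then all $N$ genes
display the true quartet, except with probability at most $Ne^{-N}$.
Every other internal path has length at most $4f$, so the three quartet
probabilities differ from $1/3$ by at most $8f/3\le1/75$. Hence, with
probability tending to one, the true quartets of the first kind all have
frequency $1$, and all quartets of the second kind have frequencies
between $r_-=19/60$ and $r_+=21/60$. Assume that this happens.

Each depth has $66$ terms. For the pair $i,j$, the $30$ terms with $k,l$
in the same $U_h$ equal $\varphi(1)$, and the other $36$ are at least
$\varphi(r_-)$. For a cherry in $U_h$, the $28$ terms with $k,l$ outside
$U_h$ equal $\varphi(1)$. In the other $38$, at least three of the four
taxa lie in $U_h$, so these terms are at most $\varphi(r_+)$. As
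$\varphi$ is increasing and convex, the depth of $i,j$ exceeds that of
any cherry by at least
\[
 2\big(\varphi(1)-\varphi(r_+)\big)
 -36\big(\varphi(r_+)-\varphi(r_-)\big)
 \ge\varphi'(r_+)\Big(\frac{13}{10}-\frac{36}{30}\Big)>0 .
\]
So, for every $\epsilon$, the first pair joined is not a cherry of the
species tree.
\end{proof}

This does not contradict the consistency theorem of \cite{Kreidl}, which
concerns a fixed species tree. It shows that on $\cS(14,f)$ the
worst-case error of quartet-NJ tends to one, even if $\epsilon$ is chosen
after seeing the data or is sent to zero. On the same class, the
worst-case error of quartet insertion is $(6+o(1))\beta$, and by Theorem
\ref{thm:main} no estimator does asymptotically better.

\begin{thebibliography}{99}

\bibitem{ADR} E.~S. Allman, J.~H. Degnan and J.~A. Rhodes, Identifying
the rooted species tree from the distribution of unrooted gene trees
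under the coalescent, \emph{J. Math. Biol.} 62 (2011), 833--862.

\bibitem{AGG} R. Arratia, L. Goldstein and L. Gordon, Two moments suffice
for Poisson approximations: the Chen--Stein method, \emph{Ann. Probab.}
17 (1989), 9--25.

\bibitem{BT} D.~G. Brown and J. Truszkowski, Fast error-tolerant quartet
phylogeny algorithms, arXiv:1010.1866.

\bibitem{CLS} Y. Chan, Q. Li and C. Scornavacca, The large-sample
asymptotic behaviour of quartet-based summary methods for species tree
inference, \emph{J. Math. Biol.} 85 (2022).

\bibitem{HT} D. Harel and R.~E. Tarjan, Fast algorithms for finding
nearest common ancestors, \emph{SIAM J. Comput.} 13 (1984), 338--355.

\bibitem{KLW} S.~K. Kannan, E.~L. Lawler and T.~J. Warnow, Determining
the evolutionary tree using experiments, \emph{J. Algorithms} 21 (1996),
26--50.

\bibitem{Kreidl} M. Kreidl, Estimating species trees from quartet gene
tree distributions under the coalescent model, arXiv:1108.1628.

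\bibitem{LiuYu} L. Liu and L. Yu, Estimating species trees from unrooted
gene trees, \emph{Syst. Biol.} 60 (2011), 661--667.

\bibitem{ASTRAL} S. Mirarab, R. Reaz, M.~S. Bayzid, T. Zimmermann,
M.~S. Swenson and T. Warnow, ASTRAL: genome-scale coalescent-based
species tree estimation, \emph{Bioinformatics} 30 (2014), i541--i548.

\bibitem{MR} E. Mossel and S. Roch, Incomplete lineage sorting:
consistent phylogeny estimation from multiple loci, \emph{IEEE/ACM Trans.
Comput. Biol. Bioinform.} 7 (2010), 166--171.

\bibitem{PT} J. Pearl and M. Tarsi, Structuring causal trees,
\emph{J. Complexity} 2 (1986), 60--77.

\bibitem{Rhodes} J.~A. Rhodes, Topological metrizations of trees, and new
quartet methods of tree inference, arXiv:1704.02004.

\bibitem{Roch} S. Roch, An analytical comparison of coalescent-based
multilocus methods: the three-taxon case, arXiv:1207.4074.

\bibitem{SM} E. Sayyari and S. Mirarab, Fast coalescent-based computation
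of local branch support from quartet frequencies, \emph{Mol. Biol. Evol.}
33 (2016), 1654--1668.

\bibitem{SRM} S. Shekhar, S. Roch and S. Mirarab, Species tree estimation
using ASTRAL: how many genes are enough?, arXiv:1704.06831.

\end{thebibliography}

\end{document}
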